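# Is Function Sharing Without Loss of Generality? Invariant Kolmogorov-Arnold Networks Beyond One Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Function Sharing Kolmogorov-Arnold Networks (FS-KANs) obtain permutation symmetry by tying univariate functions inside every layer. For a single layer this loses nothing, since every invariant layer has a function-sharing form. We ask what happens when a composition of two arbitrary layers is invariant. Its hidden neurons need not respect the group, and averaging over the group can take factorially many neurons. We prove that a hidden tensor of low order suffices for every permutation group. An invariant two-layer KAN with $n$ inputs, width $m$ and analytic functions is a uniform limit of two-layer FS-KANs of tensor order $O(\log 2m\cdot\log n)$. For splines of fixed degree, the bound has one more logarithmic factor. No genericity or identifiability is assumed. On graphs with $v$ vertices, analytic networks of width $v^a$ need only order $O(a)$, which is optimal. Lower bounds show that logarithmic order is necessary for some groups, and that linear order can be necessary with three layers, with merely continuous functions, or under approximate invariance.

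## 1 Introduction

Most invariant networks are built by making every layer equivariant. The resulting models have well-understood limits, governed by the order of their hidden tensors. On graphs, for example, order $k$ gives at most the power of the $k$-dimensional Weisfeiler-Leman (WL) test (Geerts, 2020). A network that is invariant only as a whole is not obviously subject to these limits.

Kolmogorov-Arnold Networks (KANs) place a learnable univariate function on each edge (Liu et al., 2024). Elbaz et al. (2026) made them equivariant by sharing these functions along group orbits. They justify the design by showing that every equivariant or invariant KA *layer* has a function-sharing form (their Props. 2, 4 and 5).

This leaves open the case of two layers, which is the shape of the Kolmogorov-Arnold formula itself. Can a small two-layer KAN, whose asymmetric neurons cancel in just the right way, compute an invariant function beyond the reach of low-order FS-KANs? Averaging the network over the group $G$ does not answer this, because it indexes the hidden layer by all of $G$.

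**Our approach.** We do not try to recover a group action on the neurons. Instead, we test the computed function by antisymmetrizing it in several pairs of inputs. An identity in the group algebra shows that a function which vanishes under all long tests has low order. We then use invariance to show that a small two-layer KAN vanishes under all long tests.

**Contributions.** **(i)** For every permutation group, we bound the order of invariant two-layer KANs polylogarithmically, for analytic functions and for splines (Props. 2 and 3). **(ii)** For graphs, we obtain the optimal order in the analytic case and an explicit description of what these networks compute (Prop. 4, Corollary 4.1). **(iii)** We give lower bounds and show that the assumptions on depth, regularity and exact invariance are all needed (Props. 5 and 6).

| Invariant KAN of polynomial size | Sufficient order | Worst-case lower bound |
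|---|---|---|
| Two layers, analytic, graphs, width $v^a$ | $O(a)$ | $\Omega(a)$ |
| Two layers, analytic, any group | $O(\log^2 n)$ | $\Omega(\log n)$ |
| Two layers, splines of fixed degree, any group | $O(\log^3 n)$ | none proved here |
| Three layers, analytic, any group | $n$ | $n/4$ |

## 2 Related Work

**End-to-end and layerwise equivariance.** Agrawal & Ostrowski (2022) classified invariant shallow ReLU networks. Marchetti et al. (2024) and Shahverdi et al. (2026) deduce equivariant structure in the weights from identifiability of the parameters. Recent uniqueness theorems for shallow KANs require non-degeneracy, together with restrictions such as $n\ge 2m$ or sparse neurons (arXiv:2612.38050). Our results allow any width and any degeneracy. Bhattacharyya (2026) compiles asymmetric networks on Boolean graph inputs into symmetric ones, assuming that the target is WL-invariant. We derive a bound on the WL dimension from the size of the asymmetric network.

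**Tensor order and symmetric circuits.** Regular hidden representations give universality (Ravanbakhsh, 2020), while smaller ones may not (Pacini et al., 2025). Maron et al. (2019) showed that the alternating group requires linear order, by comparing orbits of two groups on tuples. Our lower bounds for general groups reuse that argument. Dawar & Wilsenach (2020) and Dawar et al. (2025) relate the size of symmetric circuits to WL dimension. There the circuit is symmetric, whereas we assume only that its output is. Our analytic estimate adapts the extremal-monomial method, which Forbes et al. (2016) used to prove lower bounds for multiples of a polynomial. To our knowledge, no earlier result bounds the tensor order of an arbitrary invariant two-layer KAN in terms of its size.

## 3 Invariant KANs and Function Sharing

We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and take logarithms in base 2. Permutations act on functions on $[0,1]^n$ by $(\pi f)(x)=f(x_{\pi(1)},\dots,x_{\pi(n)})$.

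### 3.1 Preliminaries

**Two-layer KANs.** A two-layer KAN of width $m$ computes

$$f(x)=\sum_{c=1}^m\Psi_c\Big(\sum_{p=1}^n\phi_{c,p}(x_p)\Big),\qquad x\in[0,1]^n, \tag{1}$$

with continuous $\Psi_c$ and $\phi_{c,p}$. It is *invariant* under $G\le S_n$ if $gf=f$ for all $g\in G$. We consider two classes.

- **Analytic KANs.** Each $\phi_{c,p}$ is real analytic on $(0,1)$, and each $\Psi_c$ is real analytic near the range of its argument. This includes polynomial, Fourier and Gaussian parameterizations with any number of basis functions.
- **Spline KANs.** The $\phi_{c,p}$ are piecewise polynomial on a common grid of $K$ intervals. The $\Psi_c$ are piecewise polynomial of degree at most $\kappa$, with any finite number of knots.

**Function sharing and order.** An FS layer between finite $G$-sets $P$ and $Q$ has the form

$$\Phi(y)_{q,c}=\sum_{p\in P}\sum_b\phi_{q,c,p,b}(y_{p,b}),\qquad \phi_{gq,c,gp,b}=\phi_{q,c,p,b}\quad(g\in G),$$

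where $b,c$ are channels. An FS-KAN is a composition of such layers with a scalar output. It has *order* $k$ if its hidden layers are indexed by tuples in $[n]^j$ with $j\le k$.

Let $\operatorname{ord}(f)$ be the least $k$ such that $f$ is a uniform limit of FS-KANs of order $k$, with any depth and number of channels. Define $\operatorname{ord}_2(f)\ge\operatorname{ord}(f)$ in the same way using two layers. We bound $\operatorname{ord}_2$ from above and $\operatorname{ord}$ from below.

**The tensor setting.** Here $G=S_v$, and the $n$ inputs are indexed by the $r$-tuples or $r$-subsets of a vertex set $[v]$, with any number of features each. Graphs have $r=2$. As usual, hidden layers in this setting are indexed by $[v]^j$, so order counts vertices.

### 3.2 Swap tests

Consider a family of pairs $(p_j,p_j')_{j\in J}$ on $2|J|$ distinct inputs. Let $\tau_j$ be the transposition of the $j$-th pair, and put

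$$\Delta_j=1-\tau_j,\qquad \Delta_S=\prod_{j\in S}\Delta_j\quad(S\subseteq J).$$

The subfamily $S$ is **active** for $f$ if $\Delta_Sf\ne0$. The $\Delta_j$ commute, so subfamilies of active families are active.

A sequence of pairs is a **chain** if $p_j\neq p_j'$ lie in one orbit of $G_{j-1}$ for every $j$. Here $G_0=G$, and $G_j$ is the pointwise stabilizer of the first $j$ pairs. In the tensor setting, $G_j$ is the pointwise stabilizer of all their vertices.

Let $t(f)$ be the greatest length of an active chain, or $0$ if there is none. Put $k(f)=2t(f)$ in general, and $k(f)=2r\,t(f)$ in the tensor setting. For $H\le S_n$, let $Y(H)$ be the group of all permutations preserving each $H$-orbit. A function is $Y(H)$-invariant when it depends only on the multiset of values on each orbit.

**Proposition 1.** *Let $f$ be continuous and $G$-invariant. Then*

$$f=\sum_{\mathbf q}F_{\mathbf q}, \tag{2}$$

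*where $\mathbf q$ ranges over $k(f)$-tuples, $F_{g\mathbf q}=gF_{\mathbf q}$, and $F_{\mathbf q}$ is continuous and $Y(G_{\mathbf q})$-invariant. Here $G_{\mathbf q}$ is the stabilizer of $\mathbf q$. Moreover, $\operatorname{ord}_2(f)\le k(f)$* (proof in Appx. A.2).

A family of pairs is **independent** if, for each $j$, some $g_j\in G$ maps $p_j$ to $p_j'$ and fixes both points of every other pair. Let $s(f)$ be the greatest size of an active independent family, or $0$ if there is none. This is the quantity that the KAN structure controls.

**Proposition 2.** *Let $f$ be an invariant two-layer KAN of width $m$.*

*(a) If the KAN is analytic, then for every $d\ge0$, an independent family has at most $m(d+1)$ active subfamilies of size at most $d$. In particular,*

$$s(f)\le2\log m+2.$$

*(b) If it is a spline KAN, then*

$$s(f)\le\kappa+3+\log m\cdot\log(nK).$$

**Proof idea.** Take one variable from each pair. By invariance, every swapped copy of $f$ depends on these variables through the same $m$ inner sums, so $\Delta_Sf$ does too. In the analytic case, each active subfamily then gives a new Taylor polynomial in a space of dimension at most $m(d+1)$. A spline may vanish near the diagonal, so in that case we follow the outer knots instead. Antisymmetry forces exponentially many independent Laplace transforms of the knot positions, and continuity across grid cells limits their number. The proofs are in Appx. A.3 and A.4.

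### 3.3 Examples and important cases

**Neurons need not be symmetric.** For any orthonormal basis $w_1,\dots,w_n$, the KAN $\sum_c\langle w_c,x\rangle^2=\|x\|^2$ is $S_n$-invariant. For a generic basis, each neuron has $n!$ distinct translates. No pair is active, however, and Prop. 1 gives order $0$.

**Alternating symmetry.** For $G=A_n$, any $\lfloor(n-1)/2\rfloor$ disjoint pairs are independent, by using 3-cycles through a spare point. An invariant $f$ is the sum of a symmetric part and an antisymmetric part $f_-$, and $\Delta_Sf=2^{|S|}f_-$ for nonempty $S$. By Prop. 2, an $A_n$-invariant analytic two-layer KAN is therefore fully symmetric unless its width is $2^{\Omega(n)}$.

## 4 A Theoretical Analysis of the Cost of Function Sharing

In a chain, the group element that moves one pair may disturb all later pairs. Our main result follows by extracting a large independent family from any long chain.

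**Proposition 3.** *For every $G\le S_n$ and every continuous invariant $f$,*

$$\operatorname{ord}_2(f)\le k(f)\le16\,(s(f)+1)\log n.$$

*Consequently, an invariant two-layer KAN of width $m$ satisfies*

$$\operatorname{ord}_2(f)\le\begin{cases}16\,(2\log m+3)\log n&\text{if it is analytic},\\[2pt]16\,\big(\kappa+4+\log m\cdot\log(nK)\big)\log n&\text{if it is a spline KAN}.\end{cases}$$

**Proof idea.** Fixing a pair passes to a subgroup of index at most $n^2$. This can separate at most $2\log n$ pairs of a chain, so a sparse random sample of the chain is mostly independent. The proof is in Appx. A.5.

For tensors, the extraction loses only a constant factor. We can also copy each pair onto unused vertices, which improves the bound further.

**Proposition 4.** *In the tensor setting, every continuous invariant $f$ has $k(f)\le2r^2s(f)$. If $f$ is an invariant analytic two-layer KAN of width $m\le2^{\sqrt v}$, and $v$ is large enough in terms of $r$, then*

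$$\operatorname{ord}_2(f)\le k(f)\le 6r^2\,\frac{\log m}{\log v}.$$

*Thus the hidden tensor needs at most $m^{6r^2}$ entries per channel* (proof in Appx. A.6).

**Implications for graphs.** For undirected graphs, the decomposition (2) becomes explicit.

**Corollary 4.1.** *Let $f$ be an $S_v$-invariant two-layer KAN on edge weights $[0,1]^{\binom v2}$, and let $k=k(f)$.*

1. *On unweighted graphs $X$, there is a function $h$ with*
$$f(X)=\sum_{\mathbf q\in[v]^k}h\big(X[\mathbf q],\ \deg q_1,\dots,\deg q_k,\ |E(X)|\big), \tag{3}$$
*where $X[\mathbf q]$ records the equalities and edges among $q_1,\dots,q_k$.*
2. *Fix $a\ge1$. If the KAN is analytic, $m\le v^a$ and $v$ is large, then $k\le24a$. On unweighted graphs, $f$ then equals a two-layer spline FS-KAN with one channel and $v^{O(a)}$ parameters.*
3. *Let $v\geq 6$ be even. If $f$ distinguishes a $v$-cycle from two disjoint $(v/2)$-cycles, then $s(f)\ge v/16$. In the analytic case this forces $m\ge2^{v/32-1}$.*

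The same argument applies to low-rank functions that are not presented as networks.

**Corollary 4.2.** *Let $f$ be an isomorphism-invariant real function of graphs on $[v]$. Suppose that, for every partition of the potential edges into two sets, the corresponding matrix of values of $f$ has rank at most $m$. Then $f$ has the form (3) with $k\le8\log m$.*

Both corollaries are proved in Appx. A.7.

**Lower bounds.** The next result shows that Prop. 4 is optimal for graphs up to a constant factor, and that its analogue fails for general groups.

**Proposition 5.** *(a) There is $c>0$ such that, for all even $a\ge4$ and $v\ge4a$, some invariant polynomial two-layer KAN on graphs has width at most $(3v)^a$ and $\operatorname{ord}(f)\ge ca$.*

*(b) For every $\ell\ge2$, there are a group on $n=\ell4^\ell$ inputs and an invariant polynomial two-layer KAN of width at most $4^\ell$ with $\operatorname{ord}(f)\ge\ell/2$.*

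Finally, one group shows that the assumptions behind our bounds are needed.

**Proposition 6.** *Let the inputs be $(x_i,x_i')_{i\le\ell}$, with $n=2\ell\ge4$, and let $G$ swap an even number of these pairs.*

*(a) The invariant function $B=\prod_i(x_i-x_i')$ has $\operatorname{ord}(B)\ge n/4$. It is a three-layer analytic KAN of width $\ell+1$, and a two-layer continuous KAN of width $2n+1$.*

*(b) Some continuous invariant $f$ has $\|f\|_\infty=1$ and distance at least $1$ from every FS-KAN of order below $n/4$. Yet for every $m$, it is within $2n/m$ of a piecewise linear two-layer KAN with width $m$, grid size $m$ and $O(n)$ outer knots per neuron.*

The proofs are in Appx. A.8 and A.9.

## 5 Conclusion

Function sharing is free for one layer. For two analytic or fixed-degree spline layers, it costs at most polylogarithmic tensor order, whatever the permutation group. For three layers it can cost linear order.

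Our results have several limitations. For analytic networks and general groups, a factor $\log n$ separates the upper and lower bounds. Apart from Corollary 4.1, we bound the tensor order but not the number of channels. The analytic and spline proofs use different methods, and neither covers the common parameterization that adds a SiLU term to a spline. Finally, Prop. 6(b) shows that the bounds do not extend to approximately invariant networks, such as those produced by data augmentation.

## References

- D. Agrawal and J. Ostrowski. A classification of G-invariant shallow neural networks. NeurIPS, 2022.
- D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- A. Dawar, B. Pago and T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. arXiv:2502.06740, 2025.
- A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. ICALP, 2020.
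- P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.
- R. Elbaz, G. Bar-Shalom, Y. Eitan, F. Frasca and H. Maron. FS-KAN: Permutation equivariant Kolmogorov-Arnold networks via function sharing. ICLR, 2026. arXiv:2509.24472.
- M. Forbes, A. Shpilka, I. Tzameret and A. Wigderson. Proof complexity lower bounds from algebraic circuit complexity. CCC, 2016.
- F. Geerts. The expressive power of kth-order invariant graph networks. arXiv:2007.12035, 2020.
- M. Grohe and D. Marx. On tree width, bramble size, and expansion. *J. Combin. Theory Ser. B*, 2009.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- Z. Liu et al. KAN: Kolmogorov-Arnold networks. arXiv:2404.19756, 2024.
- G. L. Marchetti, C. Hillar, D. Kragic and S. Sanborn. Harmonics of learning: Universal Fourier features emerge in invariant networks. COLT, 2024.
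- H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. ICML, 2019.
- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011, 2023.
- M. Pacini, G. Santin, B. Lepri and S. Trivedi. On universality classes of equivariant networks. NeurIPS, 2025.
- S. Ravanbakhsh. Universal equivariant multilayer perceptrons. ICML, 2020.
- D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
- A. Schinzel. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.
- V. Shahverdi, G. L. Marchetti, G. Bökman and K. Kohn. Identifiable equivariant networks are layerwise equivariant. ICML, 2026. arXiv:2601.21645.
- Uniqueness of shallow Kolmogorov-Arnold networks: sparse nodes, few inputs, and exact reconstruction. arXiv:2612.38050, 2026.

## A Proofs

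### A.1 Key supporting lemmas

A function is *additive* if it is a sum of univariate functions. We write $w_+=\max(w,0)$. We also use the polarization identity

$$z_1\cdots z_d=\frac1{2^dd!}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\,(\epsilon_1z_1+\dots+\epsilon_dz_d)^d. \tag{4}$$

**Lemma A.1.** *Let $f$ be invariant and let $(p_j,p_j')_{j\in J}$ be independent. Write $x=(y,x^-)$, where $y=(x_{p_j})_{j\in J}$. There are permutations $\pi_T$ of the coordinates of $x^-$ such that*

$$\Delta_Sf(y,x^-)=\sum_{T\subseteq S}(-1)^{|T|}f(y,\pi_Tx^-).$$

*In particular, for the KAN (1) and $u_c(y)=\sum_j\phi_{c,p_j}(y_j)$,*

$$\Delta_Sf(y,x^-)=\sum_{T\subseteq S}(-1)^{|T|}\sum_{c=1}^m\Psi_c\big(u_c(y)+\beta_{c,T}(x^-)\big), \tag{5}$$

*where each $\beta_{c,T}$ is a sum of inner functions.*

*Proof.* Let $\tau_T=\prod_{j\in T}\tau_j$ and $g_T=\prod_{j\in T}g_j$, in any order. These permutations agree on every $p_j$, so $\tau_Tg_T$ fixes every $p_j$. Invariance gives $\tau_Tf=\tau_Tg_Tf$. Now expand $\Delta_S$. ∎

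**Lemma A.2.** *Let $Z\subset\mathbb R^3$ be an open box. Let $w$ be an additive polynomial that depends on all three variables and changes sign on $Z$. Let $w_1,\dots,w_M$ be additive polynomials, none a nonzero scalar multiple of $w$. Suppose that a finite sum $\sum_{d\ge1}\alpha_dw_+^d$ equals, on $Z$, a polynomial plus a linear combination of powers of the $(w_i)_+$. Then every $\alpha_d$ is zero.*

*Proof.* By the Ehrenfeucht–Pełczyński theorem, $P_1(z_1)+P_2(z_2)+P_3(z_3)$ is irreducible over $\mathbb C$ whenever the $P_i$ are nonconstant polynomials (see Schinzel, 2000).

Discard the zero $w_i$. If $w$ divided $w_i$, then $w_i$ would depend on all three variables, so it would be irreducible and hence a scalar multiple of $w$. Thus $w$ is coprime to $Q=(\partial_1w)\prod_iw_i$. Their common real zeros have dimension at most one and cannot disconnect $Z$. The zero set of $w$ does disconnect $Z$, so some point of $Z$ has $w=0$ and $Q\ne0$.

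Near that point, $\sum_d\alpha_dw_+^d$ is a polynomial. It vanishes on the nonempty open set where $w<0$, so it vanishes throughout the neighborhood. Since $w$ takes all small positive values there, every $\alpha_d$ is zero. ∎

**Lemma A.3.** *Cut a box in $\mathbb R^s$, $s\ge1$, into cells using at most $K$ intervals per axis. Let $h_1,\dots,h_m$ be functions that are additive polynomials on each cell. The continuous functions that lie in $\operatorname{span}\{\exp h_c\}$ on each cell form a space of dimension at most $(2sK)^{\log m}$.*

*Proof.* Let $E\ne0$ belong to this space. Choose a cell that is minimal, in the coordinatewise order, among those where $E$ is not identically zero. Let $T$ be the set of axes along which this cell is not the first. By continuity, $E$ vanishes on its lower face in every direction $j\in T$.

On this cell, write

$$E=\sum_{P\in\mathcal P}\gamma_P\prod_{j=1}^s\exp P_j(y_j),\qquad\gamma_P\ne0.$$

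Here $\mathcal P$ is a set of at most $m$ tuples of polynomials, normalized to vanish at the lower corner. Products belonging to distinct normalized tuples are linearly independent. Restricting to the lower face in direction $j\in T$ therefore shows that each $P\in\mathcal P$ has a partner in $\mathcal P$ differing from it only in entry $j$.

This implies $|\mathcal P|\ge2^{|T|}$ by induction. Indeed, sorting $\mathcal P$ by its $j$-th entry gives at least two nonempty classes, each with the partner property for $T\setminus\{j\}$. Hence $|T|\le\log m$.

It follows that restriction to the cells with $|T|\le\log m$ is injective. There are at most $(sK)^{\log m}$ such cells, and each contributes dimension at most $m$. ∎

### A.2 Proof for Prop. 1

**The decomposition.** For $H\le S_n$, let $e_H\in\mathbb R[Y(H)]$ be the average of the elements of $Y(H)$. Let $\Omega_H=\sum_\tau(1-\tau)$, summed over the transpositions in $Y(H)$. This is the Laplacian of the random transposition walk (Diaconis & Shahshahani, 1981), and it is central in $\mathbb R[Y(H)]$.

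In the regular representation, $\Omega_H$ is a sum of positive semidefinite operators. Its kernel consists of the vectors fixed by all these transpositions, and hence by $Y(H)$. The orthogonal projection $e_H$ onto this kernel is therefore a polynomial in $\Omega_H$ with constant term $1$. Thus

$$1=e_H+z_H\Omega_H$$

for some central $z_H\in\mathbb R[Y(H)]$.

Apply this identity to $f$ with $H=G_0$, then to each resulting $\Delta_1f$ with $H=G_1$, and so on. Chains have length at most $n/2$, so the process ends and gives

$$f=\sum_{t\ge0}\ \sum_{\text{chains of length }t}z_{G_0}\cdots z_{G_{t-1}}\,e_{G_t}\,\Delta_t\cdots\Delta_1f. \tag{6}$$

Only active chains contribute. Since $Y(G_t)\le Y(G_i)$ for $i\le t$, each $z_{G_i}$ commutes with $Y(G_t)$. The term of a chain is therefore $Y(G_t)$-invariant.

Assign this term to a $k(f)$-tuple $\mathbf q$ containing the points of the chain, or its vertices in the tensor setting. Then $Y(G_{\mathbf q})\le Y(G_t)$, which gives (2). Replacing $F_{\mathbf q}$ by $|G|^{-1}\sum_gg^{-1}F_{g\mathbf q}$ ensures $F_{g\mathbf q}=gF_{\mathbf q}$.

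**The network.** By the Weierstrass theorem and averaging, $F_{\mathbf q}$ is a uniform limit of $Y(G_{\mathbf q})$-invariant polynomials. These are polynomials in the power sums $\sum_{p\in O}x_p^j$ over the $G_{\mathbf q}$-orbits $O$. By (4), they are sums of terms

$$\Psi\Big(\sum_p\phi_p(x_p)\Big),$$

where $\Psi$ and the $\phi_p$ are polynomials and $\phi_p$ depends only on the $G_{\mathbf q}$-orbit of $p$.

Sum these approximations over $\mathbf q$ and average over $G$. This does not increase the error, because $f$ is invariant. The average of one term is one channel of a two-layer FS-KAN. On the orbit of $\mathbf q$, use the inner functions $\phi_{g\mathbf q,p}=\phi_{g^{-1}p}$ and the outer function $\Psi/|G\mathbf q|$. Elsewhere use zero. These functions are well defined and satisfy the sharing condition. They can also be replaced by arbitrarily close splines. ∎

### A.3 Proof for Prop. 2(a)

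Write $y=(x_{p_j})_j$ and $y'=(x_{p_j'})_j$. For each active $S$, fix the remaining inputs at interior values so that $A_S(y,y')=\Delta_Sf$ is not identically zero. Near the diagonal, expand

$$A_S(y,y')=\sum_{b\in\mathbb N^J}a_{S,b}(y')\,(y-y')^b.$$

Order $\mathbb Z^J$ by total degree and then lexicographically, writing $\preceq$. By analyticity, some $a_{S,b}$ is not identically zero. Let $b(S)$ be the least such index. Since $A_S$ vanishes when $y_j=y_j'$ for some $j\in S$, we have $b(S)\ge\mathbf 1_S$ coordinatewise. Choose $\xi\in(0,1)^J$ at which all the finitely many functions $a_{S,b(S)}$ are nonzero, and define

$$H_S(y)=\partial_{y'}^{\,b(S)-\mathbf 1_S}A_S(y,y')\big|_{y'=\xi}.$$

By the Leibniz rule, the Taylor series of $H_S$ at $\xi$ involves only monomials $(y-\xi)^{b-e}$ with $b\succeq b(S)$ and $0\le e\le b(S)-\mathbf 1_S$. For these,

$$b-e\ \succeq\ b(S)-e\ \succeq\ \mathbf 1_S.$$

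Equality throughout requires $b=b(S)$ and $e=b(S)-\mathbf 1_S$, and that term has coefficient $\pm b(S)!\,a_{S,b(S)}(\xi)\ne0$. So the least monomial of $H_S$ is $\prod_{j\in S}(y_j-\xi_j)$. Consequently, the degree-$d$ Taylor polynomials of the $H_S$ with $|S|\le d$ are linearly independent.

On the other hand, differentiating (5) in $y'$ shows that $H_S=\sum_c\widetilde\Psi_{S,c}(u_c(y))$ for analytic functions $\widetilde\Psi_{S,c}$. Its degree-$d$ Taylor polynomial lies in the span of those of

$$(u_c(y)-u_c(\xi))^i,\qquad c\in[m],\quad0\le i\le d.$$

This proves the bound $m(d+1)$. For an active independent family of size $s$, all subfamilies are active. Hence $2^s\le m(s+1)\le m2^{1+s/2}$, which gives $s\le2\log m+2$. ∎

### A.4 Proof for Prop. 2(b)

Take an active independent family of size $s$. We may assume $s>\max(\kappa,3)$. Fix the inputs outside the pairs so that $A(y,y')=\Delta_{[s]}f$ is not identically zero. This function is antisymmetric in each pair $(y_j,y_j')$.

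Each $\Psi_c$ is a polynomial of degree at most $\kappa$ plus a linear combination of truncated powers $(u-\theta)_+^d$ with $1\le d\le\kappa$. Substitute these expressions into (5). We collect truncated powers of proportional polynomials using

$$(\lambda w)_+^d=\begin{cases}\lambda^dw_+^d,&\lambda>0,\\ \lambda^dw^d-\lambda^dw_+^d,&\lambda<0.\end{cases} \tag{7}$$

**Step 1: some outer knot survives.** Choose $(y^0,y^1)$ with $A(y^0,y^1)\ne0$. The *mixed difference* of a function over a box is the alternating sum of its values at the corners. Over the box with opposite corners $y^0,y^1$, the mixed difference of $A(\cdot,y^1)$ is $\pm A(y^0,y^1)$, since all other corners give zero. Mixed differences add under subdivision. So $A(\cdot,y^1)$ has a nonzero mixed difference over a box inside one grid cell $Q$.

On $Q$, every $u_c$ is an additive polynomial. A polynomial of degree at most $\kappa<s$ in an additive function has zero mixed difference. So does $w_+^d$ if $w$ omits a variable or does not change sign on $Q$. After collecting terms by (7), we therefore find an additive polynomial $w$ and an exponent $d$ such that $w$ depends on all $s$ variables, $w$ changes sign on $Q$, and $w_+^d$ has nonzero total coefficient.

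**Step 2: a signed measure of knot positions.** Write $y=(z,\bar y)$ and $y'=(z',\bar y')$, where $z,z'$ are the first three coordinates. Fix $z'$ at its value in $y^1$. Let $Z$ be the interior of the projection of $Q$ to the $z$ variables. Write $w=\omega(z)+\bar w(\bar y)$, and let $W$ be the interior of the bounded interval $\omega(Z)$.

For any $\bar y,\bar y'\in[0,1]^{s-3}$, regard $A$ as a function of $z\in Z$. Let $\nu_{\bar y,\bar y'}$ be the finitely supported signed measure on $W$ whose mass at $\theta$ is the total coefficient of $(\omega-\theta)_+^d$. By Lemma A.2, this coefficient depends only on the function on $Z$, and it does so linearly. Hence $\nu$ is antisymmetric in each remaining pair.

The family $\nu$ is not identically zero. To see this, take $y'=y^1$. Since $w$ changes sign, $-\bar w(\bar y)\in W$ on a nonempty open set of $\bar y$ in the projection of $Q$. At a generic such point, no polynomial from Step 1 outside the proportionality class of $w$ restricts to a nonzero multiple of $w(\cdot,\bar y)$. The coefficient found in Step 1 is then the mass at $-\bar w(\bar y)$.

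A neuron can contribute to $\nu$ only if $u_c(z,\bar y)=\lambda_c(\omega(z)-h_c(\bar y))$ for $z\in Z$, with $\lambda_c\ne0$. The $h_c$ are additive splines on the original grid, and there are at most $m$ of them. From now on we drop the bars. By (5) and (7), $\nu_{y,y'}$ is the restriction to $W$ of

$$\mu_{y,y'}=\sum_{i=1}^M\alpha_i\,\delta_{\theta_i(y,y')},\qquad\theta_i(y,y')=h_{c_i}(y)+\rho_i(y'), \tag{8}$$

for some finite $M$, constants $\alpha_i$ and continuous functions $\rho_i$. An *atom* will mean a point of nonzero total mass.

**Step 3: an interval without atoms.** By uniform continuity, choose $\varepsilon>0$ so that each $\theta_i$ changes by at most $|W|/(4M)$ over $\ell_1$-distance $\varepsilon$. Let $D$ be the infimum of $\|y-y'\|_1$ over the points with $\nu_{y,y'}\ne0$. Choose $a,b$ with $\nu_{a,b}\ne0$ and $\|a-b\|_1<D+\varepsilon$. By antisymmetry, we may assume $a_j<b_j$ for all $j$. Put $\mathcal B=\prod_j[a_j,b_j]$.

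Suppose that $y,y'\in\mathcal B$ and $\nu_{y,y'}\ne0$. Let $y^-$ and $y^+$ be their coordinatewise minimum and maximum. Then $\nu_{y,y'}=\pm\nu_{y^-,y^+}$, and

$$\|(y^-,y^+)-(a,b)\|_1=\|b-a\|_1-\|y^+-y^-\|_1<\varepsilon.$$

Every atom of $\nu_{y,y'}$ is therefore within $|W|/(4M)$ of one of the $M$ numbers $\theta_i(a,b)$. These neighborhoods have total length at most $|W|/2$. So some nonempty open interval $I\subset W$ contains no atom of $\mu_{y,y'}$ for any $y,y'\in\mathcal B$.

After reflecting the $\theta$-axis if necessary, $\nu_{a,b}$ has an atom to the left of $I$. Let $\theta^*$ be the largest one.

**Step 4: counting Laplace transforms.** Choose a continuous function $\chi$ equal to $1$ to the left of $I$ and to $0$ to its right. For $\lambda>0$ and each corner $y'$ of $\mathcal B$, define the continuous function

$$E_{y'}(y)=\int\chi(\theta)\exp\big(\lambda(\theta-\theta^*)\big)\,d\mu_{y,y'}(\theta),\qquad y\in\mathcal B.$$

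If $y$ is also a corner, then $\nu_{y,y'}=\pm\nu_{a,b}$ when the two corners are opposite, and $\nu_{y,y'}=0$ otherwise. In both cases there is no atom in $(\theta^*,\sup I)$. Hence $E_{y'}(y)\to\nu_{y,y'}(\{\theta^*\})$ as $\lambda\to\infty$. The limiting matrix has exactly one nonzero entry in each row and column. For large $\lambda$, the $2^{s-3}$ functions $E_{y'}$ are therefore linearly independent.

Now fix $y'$ and one of the cells into which the grid cuts $\mathcal B$. On this cell the $\theta_i(\cdot,y')$ are polynomials. Merge equal ones in (8), and discard those with total weight zero.

No remaining polynomial takes a value in $I$. Otherwise it would do so on an open set, and at a generic point of that set it would differ from all the others, giving an atom in $I$. Since the cell is connected, each remaining polynomial stays on one side of $I$, so $\chi$ is constant on its range. Thus $E_{y'}$ lies in $\operatorname{span}\{\exp(\lambda h_c)\}$ on each cell.

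Lemma A.3 now gives $2^{s-3}\le(2sK)^{\log m}$. Since $2s\le n$, we conclude that $s\le3+\log m\cdot\log(nK)$. ∎

### A.5 Proof for Prop. 3

We show that a chain of length $t\ge8s\log n$ contains $s$ independent pairs. Taking $s=s(f)+1$ then gives $t(f)<8(s(f)+1)\log n$, and Props. 1 and 2 give the remaining claims.

For $T\subseteq[t]$, let $L$ be the pointwise stabilizer of the pairs in $T$. Say that $T$ *splits* $j$ if $p_j$ and $p_j'$ lie in different orbits of $G_{j-1}\cap L$. In particular, $T$ splits its own elements.

Put $a_j=[G_j:G_j\cap L]$. This sequence is nonincreasing, because $a_j$ is the size of the $G_j$-orbit of the coset $L$. Also $a_0\le n^{2|T|}$.

Suppose $T$ splits $j$, and write $H=G_{j-1}$. One of the points $p\in\{p_j,p_j'\}$ has $|(H\cap L)p|\le|Hp|/2$. Computing $[H:H_p\cap L]$ in two ways gives

$$a_{j-1}\,|(H\cap L)p|=|Hp|\,[H_p:H_p\cap L]\ \ge\ |Hp|\,a_j.$$

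So $a_j\le a_{j-1}/2$, and $T$ splits at most $2|T|\log n$ indices.

Draw $2s$ indices independently and uniformly from $[t]$. Each draw is split by the set of the other draws with probability at most $4s\log n/t\le1/2$. In some outcome, at least $s$ draws are not split. These are distinct. For each of them, some group element maps $p_j$ to $p_j'$ while fixing all other drawn pairs, so they form an independent family. ∎

### A.6 Proof for Prop. 4

Consider an active chain of length greater than $r(s-1)$. Let $V_j$ be the set of vertices that first appear in pair $j$. A permutation fixing all earlier vertices maps $p_j$ to $p_j'\ne p_j$. Hence both inputs contain a vertex of $V_j$, and they contain the same earlier vertices, at most $r-1$ of them. Moreover, some permutation supported on $V_j$ maps $p_j$ to $p_j'$.

Color the pairs greedily with $r$ colors, giving pair $j$ a different color from each earlier pair $i$ whose set $V_i$ it meets. Choose $s$ pairs of one color. For each chosen $j$, no other chosen pair meets $V_j$. The chosen pairs are thus independent, and they are active. This proves $t(f)\le r\,s(f)$, and so $k(f)\le2r^2s(f)$.

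For the analytic bound, put $s=\lfloor3\log m/\log v\rfloor+1$ and suppose that $t(f)>r(s-1)$. For large $v$, we have $s\le\sqrt v$ and

$$N:=\lfloor v/(2rs)\rfloor\ge2v^{1/3}.$$

The $s$ chosen pairs use at most $2rs$ vertices. There is therefore room for $N$ disjoint copies of each $V_j$, counting the original, with all new copies on unused vertices. Replacing $V_j$ by each of its copies gives $N$ copies of pair $j$.

The resulting $Ns$ pairs are independent, since each is moved by a permutation of its own copy of $V_j$. Any choice of one copy of each pair is an image of the original family under some $g\in S_v$. It is active because $\Delta_{gS}f=g\Delta_Sf$. By Prop. 2(a),

$$m(s+1)\ge N^s\ge2^sv^{s/3}>(s+1)m,$$

a contradiction. Hence $k(f)\le2r^2(s-1)\le6r^2\log m/\log v$. ∎

### A.7 Proofs for Corollaries 4.1 and 4.2

**Corollary 4.1.** Let $U$ be the vertex set of $\mathbf q$. The orbits of $G_{\mathbf q}$ on potential edges are the individual pairs inside $U$, the set of pairs joining each $u\in U$ to the complement, and the set of pairs outside $U$. The edge counts on these orbits are determined by the arguments of $h$ in (3). Part 1 follows from Prop. 1, where $F_{g\mathbf q}=gF_{\mathbf q}$ makes $h$ independent of the vertex labels.

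For part 2, Prop. 4 gives $k\le24a$. For one tuple $\mathbf q$ of each equality pattern, use the inner function $(n+1)^ix$ on the $i$-th orbit of $G_{\mathbf q}$, and extend by sharing. The neuron then encodes all the orbit counts and takes at most $2^{k^2}v^{k+2}$ values on unweighted graphs. A piecewise linear outer function interpolates $F_{\mathbf q}$ at these values. The number of equality patterns depends only on $k$.

For part 3, suppose $k<v/2$. Every homomorphism from a connected graph on at most $k$ vertices into either graph lifts to the infinite path. The two graphs therefore have equal homomorphism counts from all such connected graphs. By multiplicativity and inclusion-exclusion, they have equally many tuples of each type $X[\mathbf q]$. Both are 2-regular, so (3) gives equal values. Distinguishing them thus requires $v/2\le k\le8s(f)$, and Prop. 2(a) gives the width bound. ∎

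**Corollary 4.2.** The multilinear extension of $f$ is invariant and has the same rank across every partition of the variables. Apply the argument of Appx. A.3 to it. By the first formula of Lemma A.1, all the $H_S$ lie in the span of the sections $f(\cdot,x^-)$, which has dimension at most $m$. Their least monomials are distinct, so $2^{s(f)}\le m$. Props. 1 and 4 then give (3) with $k\le8\log m$. ∎

### A.8 Proof for Prop. 5

**(a)** Let $F$ be a connected cubic expander on $a$ vertices. Its treewidth is at least $ca$ for an absolute constant $c>0$ (Grohe & Marx, 2009). Define

$$f(x)=\sum_{h}\ \prod_{ij\in E(F)}x_{\{h(i),h(j)\}},$$

where $h:V(F)\to[v]$ ranges over the maps that send adjacent vertices to distinct vertices. This invariant polynomial counts homomorphisms from $F$. By (4), it is a two-layer KAN of width at most $v^a2^{3a/2}\le(3v)^a$.

We use three known facts.

- The two Cai–Fürer–Immerman graphs over $F$, which have $4a$ vertices each, receive different numbers of homomorphisms from $F$ (Roberson, 2022, Theorem 3.13).
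- They are not distinguished by $k$-WL when $k<\operatorname{tw}(F)$ (Neuen, 2023, Lemma 4.4 and Theorems 4.2 and 5.1).
- FS-KANs of order $k$ do not distinguish $k$-WL-equivalent graphs (Geerts, 2020; Elbaz et al., 2026, Corollary 4.1).

Padding both graphs with isolated vertices preserves the first two facts. Hence $\operatorname{ord}(f)\ge ca$.

**(b)** Let $N$ be even. The group $\mathbb Z_N^\ell$ acts on $[\ell]\times\mathbb Z_N$ by rotating each block. Let $G$ be the subgroup whose rotations sum to zero.

A tuple of fewer than $\ell$ inputs misses a block, so it has the same orbit under $G$ and under $\mathbb Z_N^\ell$. The sharing conditions of an FS-KAN of order $k<\ell/2$ involve only such tuples. Every such network is therefore $\mathbb Z_N^\ell$-invariant. This gives the following criterion.

> (∗) If rotating one block by $N/2$ negates $f$, then every FS-KAN of order below $\ell/2$ has distance at least $\|f\|_\infty$ from $f$.

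Let $\zeta$ be a primitive $N$-th root of unity, and take

$$f(x)=\operatorname{Re}\prod_{i=1}^\ell\sum_{j\in\mathbb Z_N}\zeta^jx_{i,j}.$$

This function is nonzero, is $G$-invariant, and satisfies the hypothesis of (∗). It is a signed sum of $2^{\ell-1}$ products of $\ell$ real linear forms, so (4) gives width at most $4^\ell$. Finally, choose $N=4^\ell$. ∎

### A.9 Proof for Prop. 6

The group is the case $N=2$ of Appx. A.8, so (∗) applies.

**(a)** A single swap negates $B$, which gives $\operatorname{ord}(B)\ge\ell/2$. Let the first layer compute $z_i=x_i-x_i'\in[-1,1]$. Interpolating $\theta\mapsto\prod_i(z_i+\theta)$ at $\theta=2,\dots,\ell+2$ and evaluating at $0$ gives constants $\alpha_c$ with

$$B=\sum_{c=2}^{\ell+2}\alpha_c\exp\Big(\sum_i\ln(z_i+c)\Big).$$

This is a three-layer analytic KAN of width $\ell+1$. The last claim follows from the theorem of Kolmogorov (1957), by which every continuous function on $[0,1]^n$ has the form (1) with $m=2n+1$.

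**(b)** Let $f$ be the Lovász extension of $B$ from the Boolean cube:

$$f(x)=\int_0^1B\big(\mathbf 1[x>\theta]\big)\,d\theta.$$

It is continuous and invariant, has norm $1$, and is negated by a single swap. So (∗) gives the lower bound.

For the approximation, define the affine function

$$w(b,b')=\sum_{i=1}^\ell\big((\ell+1)2^i(b_i+b_i'-1)+b_i\big).$$

On Boolean inputs with $b_i\ne b_i'$ for all $i$, we have $w\in\{0,\dots,\ell\}$ and $B=(-1)^{\ell-w}$. On all other Boolean inputs, $\sum_i2^i(b_i+b_i'-1)$ is a nonzero even integer, so $w\notin(-1,\ell+1)$, and $B=0$. Hence $B=\Psi\circ w$ on the Boolean cube, for a piecewise linear $\Psi$ with $\ell+3$ knots and $|\Psi|\le1$.

Let $\rho_c$ rise linearly from $0$ to $1$ on $I_c=((c-1)/m,\,c/m)$ and be constant on either side. Apply it coordinatewise, and consider the two-layer KAN

$$\widetilde f(x)=\frac1m\sum_{c=1}^m\Psi\big(w(\rho_c(x))\big).$$

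If no coordinate of $x$ lies in $I_c$, the $c$-th term equals the part of the integral defining $f(x)$ over $I_c$. At most $n$ intervals contain a coordinate, and each contributes an error of at most $2/m$. Therefore $\|f-\widetilde f\|_\infty\le2n/m$. ∎
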